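# Auditing individual fairness without recovering the sensitive subspace: sharp sample complexity in a Gaussian factor model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitive Subspace Robustness (SenSR) audits and trains models with a learned fair metric. Its guarantees depend on the operator-norm error of that metric, and making this error small takes order $d$ comparable pairs in dimension $d$. We determine how many pairs are needed to estimate the robust risk itself to a fixed small accuracy. We work in a Gaussian factor model, with $e^H\le e^d$ bounded Lipschitz losses and a Mahalanobis metric that discounts a fixed number of sensitive directions with a fixed finite strength $\kappa>1$. If the metric is learned without looking at the models, the answer is $\Theta(H+\sqrt d)$ when sensitive attributes are observed and $\Theta(d)$ when they are not. Least squares attains the first bound, although its sensitive direction can be asymptotically orthogonal to the true one. If the metric may be fitted to the models and the audited population, the answer is $\Theta(H)$ in both cases. If the audited population need not contain the factor model's noise, every method needs $\Omega(d)$ pairs, even for two models.

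## 1 Introduction

Individual fairness asks that a model give comparable outputs to comparable people (Dwork et al., 2012). Comparability is expressed by a fair metric, which usually has to be learned from human judgments. Such judgments are expensive, and the features are often high-dimensional embeddings.

Yurochkin, Bower and Sun (2020) measure unfairness by how much an auditor can raise a model's risk by moving samples a short distance in the fair metric. Their training method, SenSR, minimizes the resulting robust risk. Their generalization bound allows the metric to be wrong, at a price of
$$L\delta_cD^2/\sqrt\epsilon. \tag{1}$$
Here $L$ is a Lipschitz constant, $D$ is a diameter, $\epsilon$ is the auditor's budget, and $\delta_c$ is controlled by the operator-norm error of the learned Mahalanobis matrix. They also propose a factor model for learning the metric. In that model, $m$ comparable pairs give $\delta_c$ of order $\sqrt{d/m}$ (Mukherjee et al., 2020), so the guarantee is informative only when $m\gtrsim d$.

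We ask how far this can be improved. For arbitrary populations, no method improves on $\sqrt{d/m}$. The answer changes if the audited population also follows a Gaussian factor model. The noise that hides the sensitive subspace then makes the audit insensitive to most of the error in the learned subspace.

| How the metric is learned | Attributes observed | Attributes unobserved |
|---|---|---|
| Without the models; noisy population | $\Theta(H+\sqrt d)$ | $\Theta(d)$ |
| With the models; noisy population | $\Theta(H)$ | $\Theta(H)$ |
| With the models; arbitrary population | $\Theta(d)$ | $\Theta(d)$ |

*Table 1: Pairs needed to estimate the robust risks of $e^H$ bounded Lipschitz losses to a fixed, sufficiently small accuracy, for large $d$ and $\log 2\le H\le d$. The setting is that of Section 2, with fixed $K,\beta,\epsilon$ and $\kappa>1$. The audited population is known.*

Section 2 sets up the problem and reviews earlier work. Section 3 gives the upper bounds, and Section 4 the lower bounds. The proofs are in Appendix A.

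## 2 Fairness with a learned metric

Consider an auditor who must assess a hiring model. She has many resumes, but only a few pairs that an expert has declared comparable. She does not need to know the sensitive directions for their own sake. She needs to know how much this model's loss can increase along them.

### 2.1 Fair metrics from comparable pairs

In the factor model of Yurochkin et al. (2020, Appendix B.2), features have the form $x=Au+Fv+z$. The sensitive attributes are $u\in\mathbb R^K$, the relevant attributes are $v$, and $z$ is noise. Comparable samples share $v$. We take $u$ and $z$ to be standard Gaussian, so the normalized differences of $m$ comparable pairs are
$$\Delta_j=Ag_j+\xi_j,\qquad g_j\sim N(0,I_K),\quad \xi_j\sim N(0,I_d), \tag{2}$$
with all $g_j,\xi_j$ independent. The learner sees the $\Delta_j$. We say that *attributes are observed* if it also sees the $g_j$.

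The unknown matrix lies in $\mathcal A=\{A\in\mathbb R^{d\times K}:\|A\|\le\beta\}$, where $\|\cdot\|$ is the operator norm. The exact fair metric is
$$d_x(x,x')^2=(x-x')^\top\Sigma_A(x-x'),\qquad \Sigma_A=(I+\kappa^2AA^\top)^{-1}.$$
As $\kappa\to\infty$, $\Sigma_A$ tends to the projector onto the orthogonal complement of the sensitive subspace. That projector permits free moves of any length, which Yurochkin et al. limit by bounding the feature space. Our features are unbounded, so we limit them by keeping $\kappa$ finite.

### 2.2 Auditing with a learned metric

Let $(X,Y)\sim P$ be the audited population, with finitely many labels. For a positive semidefinite $\Sigma$, the robust risk of a loss $\ell$ is
$$R(\Sigma,\ell)=\sup\{\mathbb E\,\ell(X+U,Y):\ \mathbb E\,U^\top\Sigma U\le\epsilon\}.$$
The displacement $U$ may be coupled with $(X,Y)$ in any way, so this is the worst risk over a fair Wasserstein ball around $P$. For a class of models with losses $\{\ell_\theta\}_{\theta\in\Theta}$, define
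$$\operatorname{err}(\widehat\Sigma)=\max_{\theta\in\Theta}\big|R(\widehat\Sigma,\ell_\theta)-R(\Sigma_A,\ell_\theta)\big|.$$
This is also the largest error in the fairness gap $R-\mathbb E\ell$. It is the part of the generalization error that (1) accounts for.

**Definition 2.1 (oblivious rule).** A possibly randomized rule that outputs a positive semidefinite $\widehat\Sigma$ is *oblivious* if it depends on the pairs, and possibly on $P$, but not on the losses.

Any pipeline that first learns a Mahalanobis metric from (2) and then passes it to SenSR uses an oblivious rule.

**Related work.** The bound containing (1) builds on Lee and Raginsky (2018). Closest to our setting, Mukherjee et al. (2020) analyze factor analysis of comparable pairs in a sub-Gaussian version of (2), with the projector as target, and substitute their operator-norm bound into (1). Olson et al. (2026) prove norm guarantees for learning a Mahalanobis fair metric from triplets. Xue et al. (2020) and Maity et al. (2021) develop statistical audits for a supplied metric, and the latter also study misspecification. The idea that fairness may need little access to the metric appears in Kim et al. (2018), who query distances directly and enforce a different, averaged notion of fairness.

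Our problem is one of functional estimation. For Lipschitz functionals of a Gaussian mean, the worst-case rate is $\sqrt{d/m}$ (see Koltchinskii and Zhilova, 2021), and Proposition 4.2(b) is in this spirit. Kong and Valiant (2018) show that the quality of the best linear predictor can be estimated before the predictor can be learned.

The proofs borrow three ideas: the Maurey–Pisier rotation argument (Pisier, 1986), PAC-Bayesian change of measure (Catoni, 2007), and the use of a function's gradients to find the directions that matter (Constantine et al., 2014; Eldan, 2018).

## 3 Fairness can be audited before the metric is recovered

We use three assumptions.

- **(A1)** The pairs follow (2) with $A\in\mathcal A$.
- **(A2)** The losses are fixed before the pairs are drawn, bounded, and $1$-Lipschitz in $x$ for the Euclidean norm $|\cdot|$. Also $|\Theta|\le N$, where $N\ge2$, and $H=\log N$.
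- **(A3)** $X=X_0+Z$, where $Z\sim N(0,I_d)$ is independent of $(X_0,Y)$.

Assumption A3 says that the audited features carry the same noise as the pairs. The law of $(X_0,Y)$ is arbitrary. For the audit of one fixed network of any size, $H$ is a constant. An infinite class can be replaced by an $\eta$-cover in the uniform norm, which adds $2\eta$ to the error.

Throughout, $c$, $C$ and $\lesssim$ denote positive constants that depend only on $K,\beta,\kappa,\epsilon$. Without A3, an oblivious rule that ignores the attributes achieves $\mathbb E\operatorname{err}\lesssim\sqrt{d/m}$ for $m\ge d$ (Lemma A.1). This is the analogue of (1). With A3, least squares does much better.

**Proposition 3.1 (least squares).** *Assume A1–A3, observed attributes, and $m\ge2K+2$. Let $\widehat A=(\sum_j\Delta_jg_j^\top)(\sum_jg_jg_j^\top)^{-1}$. Then*
$$\mathbb E\operatorname{err}(\Sigma_{\widehat A})\lesssim\sqrt{\frac{H+\log m}{m}}+\frac{\sqrt d}{m}.$$

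To compare this with (1), take $K=1$, $|A|=\beta$, fixed $H$, and $\sqrt d\ll m\ll d$. The vector $\widehat A$ then has length about $\sqrt{d/m}$, and its angle with $A$ tends to $90^\circ$. Hence $\|\Sigma_{\widehat A}-\Sigma_A\|\to1$ in probability, the largest possible limit. The audit is nevertheless consistent.

The reason is that a move along $\widehat A$ is a move along $A$ plus Gaussian noise of variance about $1/m$ per coordinate. Added to $Z$, this noise rotates it by an angle of about $m^{-1/2}$ and lengthens it by about $\sqrt d/m$. A Lipschitz loss barely notices the rotation. The proof makes this uniform over the moves the auditor may choose.

**Proposition 3.2 (training).** *In the setting of Proposition 3.1, let the losses take values in $[0,M]$. Let $\hat\theta$ minimize the SenSR objective with metric $\Sigma_{\widehat A}$ on $n$ i.i.d. samples from $P$, independent of the pairs. Then*
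$$\mathbb E\,R(\Sigma_A,\ell_{\hat\theta})-\min_\theta R(\Sigma_A,\ell_\theta)\lesssim\sqrt{\frac{H+\log m}{m}}+\frac{\sqrt d}{m}+M\sqrt{\frac Hn}.$$

The remaining dependence on $d$ disappears if we fit the covariance of the pairs only along the gradients of the losses. Write
$$\ell^r(x,y)=\max_{|v|\le r}\ell(x+v,y).$$
Let $e_{\theta,r}(x,y)$ be the unit vector along $\nabla_x\ell_\theta^r(x,y)$, or zero where this gradient vanishes or does not exist. Put $h=\sqrt\epsilon/m^2$, and let $\pi(r)\propto \exp(-r^2/\epsilon)$ be a probability distribution on $\{0,h,2h,\dots\}$.

> **Algorithm 1: factor analysis along the gradients**
>
> 1. Compute $S=\frac1m\sum_j\Delta_j\Delta_j^\top$.
> 2. For $A'\in\mathcal A$, define the following function of $(x,y)$:
> $$\Psi^{A'}_{\theta,r}=\frac m{16}\min\Big\{1,\Big(\frac{e_{\theta,r}^\top(S-I-A'A'^\top)e_{\theta,r}}{1+\beta^2}\Big)^2\Big\}.$$
> 3. Return a minimizer $\widetilde A\in\mathcal A$ of $J(A')=\sum_{\theta}\sum_r\pi(r)\,\mathbb E_P\exp\Psi^{A'}_{\theta,r}(X,Y)$.

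**Proposition 3.3 (dimension-free audit).** *Assume A1–A3, known $P$, and $m\ge2$. Algorithm 1, which does not use the attributes, satisfies*
$$\mathbb E\operatorname{err}(\Sigma_{\widetilde A})\lesssim\sqrt{\frac{H+\log m}{m}}.$$
*If $P$ is unknown and the losses lie in $[0,M]$, then $n\ge2$ i.i.d. samples from $P$, independent of the pairs, can be used instead. This adds $O\big(M\sqrt{(H+d\log n)/n}+1/n\big)$ to the bound.*

Thus ordinary labeled samples can absorb all of the dependence on dimension. We do not claim that Algorithm 1 is computationally efficient.

## 4 Lower bounds

Let $P_0$ have $X\sim N(0,(1+\beta^2)I)$ and a constant label. It satisfies A3. For every $A\in\mathcal A$, it arises from the factor model when $Fv\sim N(0,\beta^2I-AA^\top)$.

### 4.1 Learning the metric first

**Proposition 4.1 (oblivious rules).** *Assume A1, $\kappa>1$ and $P=P_0$. There is $c>0$ such that, for $1\le m\le cd$ and every oblivious rule, some $A\in\mathcal A$ and some bounded $1$-Lipschitz loss $\ell$ satisfy*
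$$\mathbb E\,\big|R(\widehat\Sigma,\ell)-R(\Sigma_A,\ell)\big|\ge\begin{cases}c\min\{1,\sqrt d/m\}&\text{if attributes are observed,}\\ c&\text{if they are not.}\end{cases}$$

So no shrinkage or normalization removes the term $\sqrt d/m$ from Proposition 3.1. To audit linear losses correctly, an oblivious metric must allow moves of length $\sqrt{d/m}$, and a loss that depends on $|x|$ detects them. Without attributes, every oblivious metric fails until $m$ is of order $d$. This includes any metric built from ordinary factor analysis.

### 4.2 Limits of every method

A *selection rule* knows $P$ and the losses, sees the pairs and their attributes, and outputs $\hat\theta\in\Theta$. Its excess risk is $R(\Sigma_A,\ell_{\hat\theta})-\min_\theta R(\Sigma_A,\ell_\theta)$.

**Proposition 4.2 (all rules).** *Assume A1, $d\ge C$ and $m\ge1$.*

*(a) Let $P=P_0$ and $N\ge2$. There is a class satisfying A2 such that every selection rule has, for some $A\in\mathcal A$, expected excess risk at least $c\min\{1,\sqrt{\min(H,d)/m}\}$.*

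*(b) Let $P$ be a point mass, so that A3 fails. There are two bounded $1$-Lipschitz losses such that every selection rule has, for some $A\in\mathcal A$, expected excess risk at least $c\min\{1,\sqrt{d/m}\}$. This remains true if the auditor is confined to a ball of constant radius.*

*The same bounds hold for the expected maximum error of any estimates of the risks $R(\Sigma_A,\ell_\theta)$.*

Part (b) uses a bounded feature space and bounded Lipschitz losses. Those assumptions alone therefore allow no improvement on the rate that (1) gives in $d$ and $m$.

For $H\le d$, and whenever the rates are below one, Proposition 3.3 is minimax optimal up to its additive $\log m$. If also $\kappa>1$, Proposition 3.1 is optimal among oblivious rules in the same sense. The range $m>cd$ is covered by part (a), because there $\sqrt d/m\lesssim m^{-1/2}$. Together with Lemma A.1, these results give Table 1.

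## 5 Summary

In a Gaussian factor model with a finite discount on sensitive directions, auditing Lipschitz models can take far fewer comparable pairs than recovering the fair metric. One fixed model can be audited by least squares with order $\sqrt d$ held-out pairs and their attributes. A metric fitted to the model and the population needs only a constant number of pairs. In the worst case, the saving disappears for classes with $H\gtrsim d$ and for noiseless populations. Non-Gaussian noise, the best dependence on $\kappa$, and an efficient version of Algorithm 1 remain open.

## A Proofs

### A.1 Preliminaries

For $B\in\mathbb R^{d\times k}$ and $u\in\mathbb R^d$,
$$u^\top(I+BB^\top)^{-1}u=\min\{|t|^2+|v|^2:Bt+v=u\}.$$
Call a random $(T,r)\in\mathbb R^k\times[0,\infty)$, coupled with $(X,Y)$, a *plan* if $\mathbb E(|T|^2+r^2)\le\epsilon$. Then
$$R\big((I+BB^\top)^{-1},\ell\big)=\sup_{\text{plans}}\mathbb E\,\ell^r(X+BT,Y). \tag{3}$$
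The set of plans does not depend on $B$. Under A3, we realize each plan on the same space as $(X_0,Z,Y)$.

A *lattice plan* takes values in $\Lambda=(h\mathbb Z)^k\times h\mathbb Z_{\ge0}$, where $h=\sqrt\epsilon/m^2$. The function $\ell^r(x,y)$ is $1$-Lipschitz in $x$ and in $r$. Rounding all coordinates toward zero therefore turns any plan into a lattice plan. It does not increase the cost, and it changes the value by at most
$$h(1+\sqrt k\|B\|). \tag{4}$$

Let $\pi(t,r)\propto\exp(-(|t|^2+r^2)/\epsilon)$ be a probability distribution on $\Lambda$. Its $r$-marginal is the one in Algorithm 1. Its normalizing constant is at most $(1+\sqrt\pi\, m^2)^{k+1}\le(3m^2)^{k+1}$. Hence, for $k\le2K$ and $m\ge2$, every lattice plan satisfies
$$\mathbb E\log\frac1{\pi(T,r)}\le1+(k+1)\log(3m^2)\lesssim\log m. \tag{5}$$

**Lemma A.1.** *Under A1 and A2, for any $P$ and $m\ge d$, an oblivious rule that ignores the attributes achieves $\mathbb E\operatorname{err}\lesssim\sqrt{d/m}$.*

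*Proof.* For $\Gamma,\Gamma'\succeq I$, the substitution $U=\Gamma^{1/2}W$ gives
$$|R(\Gamma^{-1},\ell)-R(\Gamma'^{-1},\ell)|\le\sqrt\epsilon\,\|\Gamma^{1/2}-\Gamma'^{1/2}\|\le\tfrac12\sqrt\epsilon\,\|\Gamma-\Gamma'\|.$$
Output $\Sigma_{A'}$, where $A'\in\mathcal A$ minimizes $\|S-I-A'A'^\top\|$. Then $\|A'A'^\top-AA^\top\|\le2\|S-\mathbb ES\|$. Finally, $\mathbb E\|S-\mathbb ES\|\lesssim\sqrt{d/m}$ for $m\ge d$ (Vershynin, 2018, Theorem 4.7.1). ∎

### A.2 Proofs of Propositions 3.1 and 3.2

**Lemma A.2.** *Let $f$ be $1$-Lipschitz, let $Z,\zeta\sim N(0,I_d)$ be independent, and let $\gamma\ge0$. There is a random variable $\omega\ge0$ with $\mathbb E\exp(\omega^2/16)\le2$ and*
$$|f(Z+\gamma\zeta)-f(Z)|\le\gamma\omega+\tfrac12\gamma^2\sqrt d.$$

*Proof.* Assume $\gamma>0$. Put $Z_\alpha=Z\cos\alpha+\zeta\sin\alpha$ and $\varphi=\arctan\gamma\le\gamma$. For each $\alpha$, the vector $Z_\alpha$ and its derivative $\dot Z_\alpha$ are independent standard Gaussians. Almost surely,
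$$f(Z_\varphi)-f(Z)=\int_0^\varphi\langle\nabla f(Z_\alpha),\dot Z_\alpha\rangle\,d\alpha.$$
Given $Z_\alpha$, the integrand is centered Gaussian with variance at most one. By Jensen's inequality, $\omega_1=|f(Z_\varphi)-f(Z)|/\gamma$ satisfies $\mathbb E\exp(\omega_1^2/4)\le\sqrt2$.

Let $\omega_2=(|Z_\varphi|-\sqrt d)_+$. Gaussian concentration gives $\Pr(\omega_2>x)\le\exp(-x^2/2)$, so $\mathbb E\exp(\omega_2^2/4)\le2$. Since $Z+\gamma\zeta=\sqrt{1+\gamma^2}\,Z_\varphi$ and $\sqrt{1+\gamma^2}-1\le\min\{\gamma,\gamma^2/2\}$,
$$|f(Z+\gamma\zeta)-f(Z_\varphi)|\le\tfrac12\gamma^2\sqrt d+\gamma\omega_2.$$
Take $\omega=\omega_1+\omega_2$. The moment bound follows from $\omega^2\le2\omega_1^2+2\omega_2^2$ and Cauchy–Schwarz. ∎

*Proof of Proposition 3.1.* Let $G=\sum_jg_jg_j^\top$. Then $\widehat A=A+\Xi G^{-1/2}$, where $\Xi$ is a standard Gaussian $d\times K$ matrix independent of the $g_j$. Put $B=\kappa A$, $\widehat B=\kappa\widehat A$ and $s=\kappa\|G^{-1/2}\|$. The mean of an inverse Wishart matrix gives
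$$\mathbb Es^2\le\frac{\kappa^2K}{m-K-1}\lesssim\frac1m.$$

Fix $\theta$ and $(t,r)\in\Lambda$, and condition on $(G,X_0,Y)$. Then $(\widehat B-B)t=\gamma\zeta$, where $\gamma\le s|t|$ and $\zeta$ is a standard Gaussian vector independent of $Z$. Lemma A.2, applied to $f(z)=\ell_\theta^r(X_0+Bt+z,Y)$, gives
$$|\ell^r_\theta(X+\widehat Bt,Y)-\ell^r_\theta(X+Bt,Y)|\le s|t|\,\omega_{\theta,t,r}+\tfrac12s^2|t|^2\sqrt d.$$
Define
$$\Omega=\sum_\theta\sum_{(t,r)\in\Lambda}\pi(t,r)\exp(\omega_{\theta,t,r}^2/16).$$
Then $\Omega\ge1$ and $\mathbb E\Omega\le2N$. Simultaneously for all indices,
$$\omega_{\theta,t,r}^2\le16\Big(\log\Omega+\log\frac1{\pi(t,r)}\Big).$$

Now condition on the pairs, and take any $\theta$ and any lattice plan. By Cauchy–Schwarz and (5), the values of the plan under $B$ and $\widehat B$ differ by at most
$$4s\sqrt\epsilon\,\big(\mathbb E[\log\Omega\mid\text{pairs}]+C\log m\big)^{1/2}+\tfrac12s^2\epsilon\sqrt d.$$
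This bound depends on neither $\theta$ nor the plan. By Cauchy–Schwarz and Jensen, its expectation is $\lesssim\sqrt{(H+\log m)/m}+\sqrt d/m$.

It remains to add the rounding errors (4). Their expectation is $\lesssim m^{-2}(1+\sqrt{d/m})$, which is absorbed. ∎

*Proof of Proposition 3.2.* Fix a positive definite $\Sigma$. Duality (Blanchet and Murthy, 2019) states that
$$R(\Sigma,\ell_\theta)=\inf_{\lambda\ge0}\{\lambda\epsilon+\mathbb E_Pf_{\theta,\lambda}\},\qquad f_{\theta,\lambda}(x,y)=\sup_u\{\ell_\theta(x+u,y)-\lambda u^\top\Sigma u\}.$$
The same identity holds for the empirical robust risk $R_n$, with $P_n$ in place of $P$.

For fixed $\theta$, the functions $f_{\theta,\lambda}$ take values in $[0,M]$ and decrease with $\lambda$. At each level $z$, the sets $\{f_{\theta,\lambda}>z\}$ are therefore nested, so their expected uniform deviation is $O(n^{-1/2})$. Integrating over $z$ gives $\mathbb E\sup_\lambda|(P_n-P)f_{\theta,\lambda}|\lesssim M/\sqrt n$. The bounded-differences inequality and a union bound then yield
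$$\mathbb E\max_\theta|R_n(\Sigma,\ell_\theta)-R(\Sigma,\ell_\theta)|\lesssim M\sqrt{H/n}. \tag{6}$$
Apply this with $\Sigma=\Sigma_{\widehat A}$, conditionally on the pairs. The excess risk is at most twice the sum of this deviation and $\operatorname{err}(\Sigma_{\widehat A})$. ∎

### A.3 Proof of Proposition 3.3

We interpolate between $AA^\top$ and $\widetilde A\widetilde A^\top$. Along this path, the derivative of the robust risk essentially sees their difference only along gradients of the losses, and Algorithm 1 controls the difference there.

**Step 1: the truth fits well.** For a fixed unit vector $e$,
$$e^\top(S-I-AA^\top)e\ \overset{d}{=}\ (1+|A^\top e|^2)(\chi_m^2/m-1).$$
Also $\Pr(|\chi_m^2/m-1|>z)\le2\exp(-mz^2/8)$ for $0<z<1$. So at any fixed $(x,y)$, we have $\Pr(\Psi^A_{\theta,r}>z)\le2\exp(-2z)$, and hence $\mathbb E\exp\Psi^A_{\theta,r}\le3$. It follows that
$$1\le J(\widetilde A)\le J(A),\qquad\mathbb E\log J(A)\le\log(3N). \tag{7}$$
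In Steps 2–5 the pairs are fixed. Write $W=\widetilde A\widetilde A^\top-AA^\top$.

**Step 2: the fit survives the auditor's moves.** Let $B\in\mathbb R^{d\times2K}$ satisfy $\|B\|\le\kappa\beta$. By A3, for any deterministic vector $w$ and nonnegative function $f$,
$$\mathbb E\big[f(X+w,Y)\exp(-\langle w,Z\rangle-|w|^2/2)\big]=\mathbb Ef(X,Y).$$
Thus, for each $\theta$ and each $A'\in\{A,\widetilde A\}$, the sum
$$\sum_{(t,r)\in\Lambda}\pi(t,r)\exp\Big(\Psi^{A'}_{\theta,r}(X+Bt,Y)-\langle Bt,Z\rangle-\tfrac12|Bt|^2\Big)$$
has expectation at most $J(A)$.

Given a lattice plan, keep only the term indexed by $(T,r)$, take logarithms, and apply Jensen's inequality. We have $\mathbb E|BT|^2\lesssim1$ and $\mathbb E|\langle T,B^\top Z\rangle|\le\sqrt\epsilon\|B\|_F\lesssim1$. Together with (5), this gives
$$\mathbb E\,\Psi^{A'}_{\theta,r}(X+BT,Y)\le\log J(A)+C\log m.$$

Let $e=e_{\theta,r}(X+BT,Y)$. Since $|e^\top We|\le\beta^2$, the triangle inequality shows that, at this point,
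$$(e^\top We)^2\le\frac{32(1+\beta^2)^2}{m}\big(\Psi_{\theta,r}^A+\Psi_{\theta,r}^{\widetilde A}\big).$$
Therefore
$$\mathbb E(e^\top We)^2\lesssim\frac{\log J(A)+\log m}{m}. \tag{8}$$

**Step 3: interpolation.** Fix $\ell=\ell_\theta$. For $\tau\in[0,\pi/2]$, put $B_\tau=\kappa[A\cos\tau,\ \widetilde A\sin\tau]$. Then $\|B_\tau\|\le\kappa\beta$, $\|\dot B_\tau\|\le\kappa\beta$, and
$$\dot B_\tau B_\tau^\top=\kappa^2\sin\tau\cos\tau\;W. \tag{9}$$
With $\mu=m^{-1/2}$, define
$$V(\tau)=\max_{\text{lattice plans}}\mathbb E\big[\ell^r(X+B_\tau T,Y)-\mu(|T|^2+r^2)\big].$$
The maximum is attained. Describe a plan by the conditional probabilities of the lattice points given $(X,Y)$, and take weak-* limits along a maximizing subsequence. The budget prevents loss of mass, the loss is bounded, and the cost is lower semicontinuous.

By (3) and (4), $V(0)$ and $V(\pi/2)$ are within $Cm^{-1/2}$ of $R(\Sigma_A,\ell)$ and $R(\Sigma_{\widetilde A},\ell)$, respectively. The function $V$ is Lipschitz, so it suffices to bound $V'$ where it exists.

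Fix such an interior $\tau$ and an optimal plan $(T,r)$, and drop the subscript $\tau$. The plan is countably valued and $X$ has a density, so $p=\nabla_x\ell^r(X+BT,Y)$ exists almost surely. By dominated convergence, the value of this fixed plan is differentiable at $\tau$. It lies below $V$ and touches $V$ at $\tau$. Hence
$$V'(\tau)=\mathbb E\langle p,\dot BT\rangle. \tag{10}$$

**Step 4: optimal plans follow the gradient.** Choose measurably a maximizer $v$ in the definition of $\ell^r(X+BT,Y)$. We claim that $v=re$ whenever $p\ne0$, where $e=p/|p|$.

The claim is trivial if $r=0$. Otherwise, write $x=X+BT$. We have $\ell^r(x+z,Y)\ge\ell^r(x,Y)$ whenever $|v-z|\le r$. If $|v|<r$, this forces $p=0$. If $|v|=r$, it gives $\langle p,z\rangle\ge0$ whenever $\langle v,z\rangle>0$, so $p$ is a nonnegative multiple of $v$. This proves the claim.

Let $(T',v')$ be the orthogonal projection of $(T,v)$ onto $\{(B^\top z,z):z\in\mathbb R^d\}$, and let $q$ be the distance between these two points. Then
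$$BT'+v'=BT+v,\qquad|T'|^2+|v'|^2\le|T|^2+r^2-q^2.$$
Rounding $(T',|v'|)$ gives a lattice plan that loses at most $Ch$ in expected loss and saves at least $\mu\mathbb Eq^2$ in penalty. By optimality, $\mathbb Eq^2\le Ch/\mu\lesssim1/m$. Since $T'=B^\top v'$,
$$\mathbb E|T-B^\top v|\lesssim m^{-1/2}. \tag{11}$$

**Step 5: conclusion.** Use (11) to replace $T$ by $B^\top v$ in (10). Then (9), the claim in Step 4, $|p|\le1$ and (8) give
$$|V'(\tau)|\le\kappa^2\,\mathbb E\big[r\,|e^\top We|\big]+Cm^{-1/2}\lesssim\sqrt{\frac{\log J(A)+\log m}{m}}.$$
This holds for every $\theta$. Integrating in $\tau$ and applying (7) proves the first assertion.

**Unknown population.** By (3), the map $A'\mapsto R(\Sigma_{A'},\ell)$ is $\kappa\sqrt\epsilon$-Lipschitz for every population. The set $\mathcal A$ has a $1/n$-net of log-cardinality $O(d\log n)$. By the argument for (6), the quantity
$$\eta_n=\sup_{\theta,\,A'\in\mathcal A}|R_n(\Sigma_{A'},\ell_\theta)-R(\Sigma_{A'},\ell_\theta)|$$
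has expectation $\lesssim M\sqrt{(H+d\log n)/n}+1/n$.

Among populations satisfying A3, choose $P'$ whose risks are closest to $R_n$ in this uniform distance, up to $1/n$. The risks of $P'$ and $P$ then differ by at most $2\eta_n+1/n$. Since $P'$ is independent of the pairs, the first assertion applies to Algorithm 1 run with $P'$. Transferring the bound to $P$ adds $4\eta_n+2/n$. ∎

### A.4 Proof of Proposition 4.1

Suppose the rule has expected error at most $\eta$ for every $A\in\mathcal A$ and every bounded $1$-Lipschitz loss. We may assume that $\eta$ is below a small constant, since otherwise there is nothing to prove. Taking $c$ small ensures that $d$ and $d/m$ are large.

Draw $a$ uniformly from the unit sphere. Let $A$ have first column $\beta a$ and all other columns zero. With $b=\kappa\beta$, the true inverse metric is $\Gamma_*=I+b^2aa^\top$. Below, "data" includes the internal randomness of the rule.

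**Four test losses.** We use
$$\ell_1(x)=|x|,\qquad\ell_2(x)=\langle a,x\rangle,\qquad\ell_\pm=\ell_2\pm\ell_1.$$
These are unbounded, so first clip them to $[-M,M]$. If $\widehat\Sigma$ is singular, the clipped $\ell_1$ has robust risk $M$, while its true robust risk stays bounded as $M\to\infty$. Hence $\Gamma=\widehat\Sigma^{-1}$ exists almost surely.

For a nonsingular metric, feasible displacements are bounded in $L^2$, so the clipped risks converge to the unclipped ones. By Fatou's lemma, the errors on the four test losses have expected sum at most $6\eta$.

**Their gaps.** Write $\operatorname{gap}(\ell)=R(\Gamma^{-1},\ell)-\mathbb E\ell$, and let $\operatorname{gap}_*$ be the same quantity for $\Gamma_*$. Put
$$\bar x=x/|x|,\qquad\operatorname{rem}(x,u)=|x+u|-|x|-\langle\bar x,u\rangle\ge0,$$
$$\alpha_1^2=\operatorname{tr}\Gamma/d,\qquad\alpha_2^2=a^\top\Gamma a,\qquad\alpha^2=\alpha_1^2+\alpha_2^2.$$
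For a vector field $f$, Cauchy–Schwarz shows that the largest feasible value of $\mathbb E\langle f(X),U\rangle$ is $(\epsilon\,\mathbb Ef^\top\Gamma f)^{1/2}$. It is attained by a multiple of $\Gamma f(X)$. Since $\bar X$ is uniform on the sphere,
$$\operatorname{gap}(\ell_1)\ge\sqrt\epsilon\,\alpha_1,\qquad\operatorname{gap}(\ell_2)=\sqrt\epsilon\,\alpha_2,\qquad\operatorname{gap}(\ell_-)\le\sqrt\epsilon\,\alpha.$$
Using the feasible displacement $U_0=\sqrt\epsilon\,\Gamma(a+\bar X)/\alpha$ for $\ell_+$ gives
$$\operatorname{gap}(\ell_+)-\operatorname{gap}(\ell_-)\ge\mathbb E_X\operatorname{rem}(X,U_0). \tag{12}$$

Under the true metric, feasible displacements have $\mathbb E|U|^2\lesssim1$. Also $\operatorname{rem}(x,u)\le\min\{|u|^2/(2|x|),\,2|u|\}$, and $\Pr(|X|<\sqrt d/2)\lesssim1/d$ by Chebyshev's inequality. So $\mathbb E\operatorname{rem}(X,U)\lesssim d^{-1/2}$, and
$$\operatorname{gap}_*(\ell_1)\le\sqrt\epsilon+\frac C{\sqrt d},\qquad\operatorname{gap}_*(\ell_2)=\sqrt{\epsilon(1+b^2)},\qquad\operatorname{gap}_*(\ell_+)-\operatorname{gap}_*(\ell_-)\le\frac C{\sqrt d}. \tag{13}$$

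Fix a sufficiently small constant $\delta>0$. Let $\mathcal E$ be the event that the four errors sum to at most $6\eta/\delta$. Then $\Pr(\mathcal E)\ge1-\delta$. For small $\eta$ and large $d$, on $\mathcal E$ we have
$$\alpha_1^2\le1+\delta,\qquad|\alpha_2^2-1-b^2|\le\delta. \tag{14}$$

**Unobserved attributes.** The posterior density of $a$ on the sphere is proportional to $\exp(a^\top Qa/2)$, where
$$Q=\nu\sum_j\Delta_j\Delta_j^\top,\qquad\nu=\frac{\beta^2}{1+\beta^2}.$$
Work in an orthonormal eigenbasis $(e_i)$ of $Q$, with eigenvalues $q_i\ge0$. By symmetry, $\mathbb E[aa^\top\mid\text{data}]$ is diagonal. The tangent field $a_i(e_i-a_ia)$ has spherical divergence $1-da_i^2$. Integration by parts gives
$$(d-q_i)\,\mathbb E[a_i^2\mid\text{data}]=1-\mathbb E[a_i^2\,a^\top Qa\mid\text{data}]\le1.$$
Consequently, whenever $\|Q\|<d$,
$$\mathbb E[\alpha_2^2\mid\text{data}]\le\frac{\operatorname{tr}\Gamma}{d-\|Q\|}.$$

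A standard Gaussian $d\times m$ matrix has norm at most $\sqrt d+\sqrt m+t$ with probability at least $1-\exp(-t^2/2)$. The signal part of $[\Delta_1,\dots,\Delta_m]$ has expected squared norm $\beta^2m$. So for small enough $c$, we have $\|Q\|\le(\nu+\delta)d$ with probability at least $1-\delta$.

The event $\mathcal F=\{\alpha_1^2\le1+\delta,\ \|Q\|\le(\nu+\delta)d\}$ is determined by the data, and $\Pr(\mathcal E\cap\mathcal F)\ge1-2\delta$. By (14),
$$(1-2\delta)(1+b^2-\delta)\le\mathbb E[\alpha_2^2\mathbf 1_{\mathcal F}]\le\frac{1+\delta}{1-\nu-\delta}.$$
As $\delta\to0$, the left side tends to $1+\kappa^2\beta^2$ and the right side to $1+\beta^2$. Since $\kappa>1$, a small fixed $\delta$ gives a contradiction. So $\eta$ is at least a constant.

**Observed attributes.** Let $g\in\mathbb R^m$ collect the first coordinates $g_{j1}$ of the $g_j$. Let $e$ be the unit vector along
$$\sum_jg_{j1}\Delta_j=|g|\,(\beta|g|a+\zeta),$$
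where $\zeta\sim N(0,I_d)$ is independent of $(g,a)$. Write $a=\chi e+a_\perp$ with $a_\perp\perp e$. With probability at least $1-\delta$,
$$|\chi|\le\frac{\beta|g|+|\langle a,\zeta\rangle|}{|\zeta-\langle a,\zeta\rangle a|}\le C\sqrt{m/d}. \tag{15}$$

The posterior of $a$ is invariant under rotations that fix $e$. Hence $\mathbb E[a_\perp^\top\Gamma a_\perp\mid\text{data}]\le\operatorname{tr}\Gamma/(d-1)$. For small $\delta$ and large $d$, Markov's inequality gives
$$\Pr\big(\alpha_1^2\le1+\delta,\ a_\perp^\top\Gamma a_\perp>1+b^2/2\big)\le\frac{(1+\delta)d}{(d-1)(1+b^2/2)}\le1-3\delta.$$
So there is an outcome in $\mathcal E$ on which (15) holds and $a_\perp^\top\Gamma a_\perp\le1+b^2/2$. Fix this outcome. By Cauchy–Schwarz,
$$\alpha_2^2=\chi\,e^\top\Gamma a+a_\perp^\top\Gamma a\le|\chi|\,|\Gamma a|+\alpha_2\sqrt{1+b^2/2}.$$
With (14), (15) and $\delta\le b^2/4$, this yields $|\Gamma a|\gtrsim\sqrt{d/m}$.

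It remains to bound (12) from below. Over a fresh draw of $X$, three facts hold:

- By the symmetry $X\mapsto-X$, we have $|U_0|\ge\sqrt\epsilon\,|\Gamma a|/\alpha\gtrsim\sqrt{d/m}$ with probability at least $1/2$.
- Since $\mathbb E|\langle\bar X,U_0\rangle|\le\sqrt\epsilon\,\alpha_1$, we have $|\langle\bar X,U_0\rangle|\le C$ with probability at least $7/8$.
- We have $|X|\le C\sqrt d$ with probability at least $7/8$.

Let $p=|X|+\langle\bar X,U_0\rangle$, and let $q$ be the length of the part of $U_0$ orthogonal to $X$. Since $d/m$ is large, with probability at least $1/4$ we have $|p|\lesssim\sqrt d$ and $q\gtrsim\sqrt{d/m}$. On this event,
$$\operatorname{rem}(X,U_0)=\sqrt{p^2+q^2}-p\ge\frac{q^2}{2|p|+q}\gtrsim\frac{\sqrt d}m.$$
Comparing (12) with (13) gives $6\eta/\delta\ge c'\sqrt d/m-C/\sqrt d$, where $c'$ and $C$ do not depend on $c$. For $m\le cd$ with $c$ small, the last term is absorbed. ∎

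### A.5 Proof of Proposition 4.2

Fix a unit vector $e_0$. For large $d$, random sampling gives a set $\mathcal W$ of at least $\max\{16,\exp(cd)\}$ unit vectors in $e_0^\perp$ whose pairwise inner products are at most $1/2$. For $0<\delta\le1/2$ and $w\in\mathcal W$, let $A_w\in\mathcal A$ have first column
$$a_w=\tfrac\beta2(e_0+\delta w)$$
and all other columns zero. Let $Q_w$ be the joint law of the pairs and attributes under $A_w$. Define
$$\phi(z)=\sqrt{\epsilon(1+\kappa^2\beta^2z^2/8)}.$$
Its derivative is bounded below by a positive constant on $[1/2,3/2]$.

**Part (a).** Keep $N'=\min\{N,|\mathcal W|\}$ of the vectors, so that $\log N'\gtrsim\min(H,d)$. For each retained $v$, let $\ell_v(x)=\langle e_0-v,x\rangle/\sqrt2$. Since $P_0$ is centered,
$$R(\Sigma_{A_w},\ell_v)=\phi(1-\delta\langle v,w\rangle).$$
Under $A_w$, every choice $v\ne w$ therefore has excess risk at least $c\delta$. There are finitely many risks, so clipping the losses at a high enough level preserves this with half the constant.

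The divergences satisfy
$$\mathrm{KL}(Q_w\|Q_v)=m|a_w-a_v|^2/2\le m\beta^2\delta^2/2.$$
Suppose $N'\ge2$ laws have pairwise divergences at most a small absolute multiple of $\log N'$. Then every test errs with probability at least an absolute constant under one of them (Tsybakov, 2009, Theorems 2.2 and 2.5). Taking $\delta=c\min\{1,\sqrt{\log N'/m}\}$ proves (a).

**Part (b).** Let $X=0$. For signs $\sigma_w\in\{\pm1\}$ chosen below, set
$$\ell(x)=\max_{v:\sigma_v=1}\langle e_0+v,x\rangle/\sqrt2.$$
By Cauchy–Schwarz,
$$R(\Sigma_{A_w},\ell)=\max_{v:\sigma_v=1}\phi(1+\delta\langle v,w\rangle).$$
The maximum is attained by a deterministic displacement of length at most $\sqrt{\epsilon(1+\kappa^2\beta^2)}$. We may thus clip $\ell$ at this level, and confine the auditor to a ball of this radius, without changing the risk.

The risk equals $\phi(1+\delta)$ if $\sigma_w=1$, and it is at most $\phi(1+\delta/2)$ otherwise. Let the second loss be the constant halfway between these two values. A selection rule then amounts to a guess $\hat\sigma$ of $\sigma_w$, and a wrong guess has excess risk at least $c\delta$.

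Let $Q_0$ be the law of the data when the first column is $\beta e_0/2$, and take $\delta=c\min\{1,\sqrt{d/m}\}$. For small $c$, a Gaussian integral gives
$$\int\Big(\frac{dQ_w}{dQ_0}\Big)^2dQ_0=(1-\beta^2\delta^2/2)^{-m/2}\le|\mathcal W|^{1/2}\le|\mathcal W|/4.$$
For independent uniform signs, it follows that
$$\mathbb E_\sigma\int\Big(\frac1{|\mathcal W|}\sum_w\sigma_w\frac{dQ_w}{dQ_0}\Big)^2dQ_0\le\frac14.$$
We can therefore fix signs for which the signed measure $|\mathcal W|^{-1}\sum_w\sigma_wQ_w$ has $L^1$ norm at most $1/2$. In particular, both signs occur.

If $w$ is uniform on $\mathcal W$, every guess satisfies $\mathbb E[\hat\sigma\sigma_w]\le1/2$, so it is wrong with probability at least $1/4$. This proves (b).

Finally, selecting the model with the smallest estimated risk has excess risk at most twice the maximum estimation error. This transfers both bounds to estimation. ∎
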